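# Nearly Pure Regions with an Application to Exponential Lower Bounds for Oblique Decision Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Recursive boosting builds trees whose splits combine several weak hypotheses. This paper proves unconditional limits on what such trees can represent. We first show that every short decision list of equality tests is nearly constant on a large rectangle, under every product distribution. We then consider trees with $T_2$ leaves whose splits are arbitrary functions of $T_1$ hyperplanes. Computing the inner product modulo 2 requires $T_1\log T_2=\Omega(n^{1/5}/\log n)$, even if the leaves hold large-margin votes of further hyperplanes. For decision lists of exact threshold functions, the required length is $2^{\Omega(n^{1/5})}$. This solves a problem of Chattopadhyay and Mande. A bound of the same kind holds for a target that satisfies the weak learning assumption.

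## 1 Introduction

Boosting turns weak hypotheses into a strong classifier, and that classifier can take many shapes. [Henry *et al.*, 2007] showed that one algorithm grows both linear separators and decision trees, and that it can be applied recursively. With $T_1$ weak hypotheses of edge $\gamma$ in each split, they reach error $\epsilon$ with a tree of size $T_2$ as soon as

$$T_1\log T_2=\Omega\big(\gamma^{-2}\log(1/\epsilon)\big). \tag{1}$$

They also proposed further composites, such as votes of oblique trees and trees whose splits are decided by lists. This raises two questions. How much can these composite classifiers represent? Could an algorithm that grows very unbalanced trees, and chooses its hyperplanes freely, escape (1)?

Much is known when each split is one hyperplane. The inner product modulo 2 needs trees of linear depth [Gröger and Turán, 1991] and lists of exponential length [Turán and Vatan, 1997]. A majority of two-bit parities also needs lists of exponential length [Chattopadhyay *et al.*, 2019]. For votes of hyperplanes, exponential bounds are known if the weights are small either in the vote [Hajnal *et al.*, 1993; Nisan, 1993] or in the hyperplanes [Forster *et al.*, 2001].

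The size bounds stop at two hyperplanes per split, which suffice to test a linear *equation*. [Chattopadhyay and Mande, 2018] proved that a short decision list of such tests can have exponential sign rank. They singled out lower bounds for these lists as an open problem, and as a necessary step towards lower bounds for depth-two threshold circuits.

To our knowledge, no superpolynomial bound for these lists has been published for any function computable in polynomial time. Polynomial bounds follow from [Kane and Williams, 2016], and superpolynomial bounds for a function in NEXP follow from [Williams, 2014]. Lists whose output alternates few times are studied in [Podolskii and Prior, 2025]. Exact linear combinations of threshold functions, a different model, are treated in [Tomar, 2026].

We prove an exponential bound for unrestricted lists of equations, and extend it to the composite trees above. Section 2 gives definitions, Section 3 presents the structural theorem behind the bounds, and Section 4 derives them. All proofs are in the appendix.

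## 2 Definitions and problem statement

Logarithms are in base 2. An observation is a pair $\boldsymbol x=(\boldsymbol u,\boldsymbol v)\in\{0,1\}^n\times\{0,1\}^n$, and the classes are $\pm1$.

An **oblique stump** is a function $\mathrm{sign}(\langle\boldsymbol a,\boldsymbol x\rangle-b)$ with arbitrary real coefficients, where $\mathrm{sign}(0)=+1$. The two constants $\pm1$ are oblique stumps. A **vote** is a convex combination of any number of oblique stumps.

**Definition 1** *A **$(T_1,T_2)$-tree** is a binary tree with at most $T_2$ leaves. Each split is an arbitrary Boolean function of at most $T_1$ oblique stumps, where $T_1\geq1$, and each leaf holds a vote. The output $H(\boldsymbol x)\in[-1,1]$ is the value of the vote at the leaf that $\boldsymbol x$ reaches.*

The shape of the tree is unrestricted, and stumps may be reused. The tree is *class-labeled* if all its votes are constants $\pm1$. This covers the predictions of the trees of [Henry *et al.*, 2007] whenever the weak hypotheses are stumps, axis-parallel or oblique.

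An **exact list** tests equations $\langle\boldsymbol a_i,\boldsymbol x\rangle=b_i$ in order. It exits to a leaf at the first equation that holds, and to a default leaf if none does. Its leaves also hold votes.

For a target $f$ and $0<\theta\le1$, the **margin error** of $H$ is

$$\nu_\theta(H,f)=\Pr[f(\boldsymbol x)H(\boldsymbol x)<\theta],$$

with $\boldsymbol x$ uniform. For a class-labeled $H$, this is the ordinary risk. We use two targets, the second for odd $n$:

$$\mathrm{IP}(\boldsymbol u,\boldsymbol v)=(-1)^{\sum_iu_iv_i},\qquad \mathrm{MX}(\boldsymbol u,\boldsymbol v)=\mathrm{sign}\Big(\sum_i(-1)^{u_i+v_i}\Big).$$

The problem is to bound from below the size of any $H$ with small margin error on these targets.

We work with a more general model. Let $\mathcal U,\mathcal V$ be finite sets.

- An **equality test** is a set $\{(u,v):a(u)=b(v)\}$, where $a$ and $b$ are arbitrary maps. Pairing the maps shows that an intersection of equality tests is an equality test.
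- An **equality list** of length $s$ is a sequence $E_1,\dots,E_s$ of equality tests that covers $\mathcal U\times\mathcal V$.
- For any covering sequence of sets, the **exit** $\iota$ of a point is the index of the first set containing it.
- An equality list **carries** $H$ if the exit of each observation determines its leaf in $H$.

An exact list with $s$ leaves is clearly carried by an equality list of length $s$. For trees, we combine two known ideas: cutting a threshold into exact tests [Hansen and Podolskii, 2010], and unfolding a tree into a list [Blum, 1992].

**Lemma 1** *Every $(T_1,T_2)$-tree is carried by an equality list of length at most $T_2(2n+3)^{T_1\log T_2}$.*

(proof in appendix).

## 3 Nearly pure regions

Fixing $v$ turns an equality list into a sequence of subsets of $\mathcal U$. As $v$ varies, a huge number of subsets may occur, but each point lies in at most $s$ of them. This is the only property that we use.

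Call a family $\mathcal C$ of subsets of $\mathcal U$ **$k$-sparse** if each point lies in at most $k$ of its members. We call the members **cells**.

**Theorem 1** *There is an absolute constant $K$ for which the following holds. Let $\mathcal C$ be $k$-sparse, let $w$ be a distribution on $\mathcal U$, and let $s\geq2$ and $0<\epsilon\le1/2$. Put $L=2ks/\epsilon$. Then there is a family $\mathcal Q$ of subsets of $\mathcal U$ such that:*

1. *$|\mathcal Q|\le L^{K\log^4s}$;*
2. *$w(A)\geq L^{-K\log^3s}$ for every $A\in\mathcal Q$;*
3. *for every sequence of cells $c_1,\dots,c_s$ that covers $\mathcal U$, there are $A\in\mathcal Q$ and an index $i$ with $w(\iota\neq i\mid A)\le\epsilon$.*

(proof in appendix). In boosting terms, the functions $\pm1_A$ for $A\in\mathcal Q$ form a small menu of abstaining weak hypotheses. The menu serves all lists at once, and its size bound does not involve $|\mathcal C|$.

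The proof is a binary search for the exit. We can discard the second half of the list by restricting to a cell of the first half. We can discard the first half by covering its cells with sets of small weight. The difficulty is that a set of small weight may become heavy after a later restriction. Such a set must then be removed, and each removal lengthens the description of the final region. We show that $O(\log^2s)$ removals suffice.

Let $d=\lceil\log_{4/3}s\rceil$, so $d\geq3$. The following notions are relative to a distribution $P$ on $\mathcal U$.

**Blocks.** A cell is *light* if $P(c)\le L^{-d^2}$, and *heavy* otherwise. Start with each cell in its own group. While there are two groups whose cells' weights sum to at most $L^{-d^2}$ altogether, merge them, using a fixed tie-breaking rule. A *block* is the union of the cells of a final group. Thus every heavy cell is a block, and every light cell lies in a block of weight at most $L^{-d^2}$.

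**Halos.** For $Z\subseteq\mathcal U$ and an integer $a\geq1$, the *halo* of $Z$ is

$$N(Z,a)=Z\cup\bigcup\{B\text{ a block}:P(Z\cap B)>L^{-a}P(B)\}.$$

**Zones.** A *zone* is a pair $(Z,\ell)$ with $P(Z)\le L^{-\ell}$, where the integer $\ell\geq1$ is its *level*. For $1\le j\le\ell-2$, write $Z^{(j)}=N(Z,\ell-1-j)$.

**Lemma 2** *There are at most $3kL^{d^2}$ blocks. For every zone $(Z,\ell)$ and $1\le j\le\ell-2$:*

1. *$P(Z^{(j)})\le L^{-j}$;*
2. *if $c$ is a heavy cell and $c\not\subseteq Z^{(j)}$, then $P(Z\mid c)\le L^{-(\ell-1-j)}$.*

(proof in appendix). So all the cells in which a zone becomes much heavier lie in one small set, which is determined by that zone. Finally, the **cost** of a zone of level $\ell$ is

$$\omega(\ell)=\frac{e^{-\ell/d}}{(1+\ell/d)^2}. \tag{2}$$

Figure 1 gives the search. It is a device of the proof, and it knows the list.

```
Input: w and cells c_1, ..., c_s.
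Throughout, P denotes w conditioned on the current A.

A <- U;  I <- {1, ..., s};  there are no zones;
while m = |I| >= 2:

  CUT.   Remove from A every zone of level <= 3, and discard it.
         Lower the level of every other zone by 1.

  MARK.  Let E be the ceil(m/2) smallest indices of I, all unmarked.
     (a) For each i in E with c_i light: mark i, and record the
         block of c_i, with level d^2.
     (b) Mark each i in E such that c_i is contained in Z^(l-2)
         for some zone (Z, l).
     (c) While, for some zone (Z, l) and some 1 <= j <= l-2, the set
         Z^(j) contains c_i for at least m*omega(j)/(96d) unmarked
         indices i in E: mark them, and record Z^(j), with level j.

  if at least half of E is marked:
     RETIRE. Delete the marked indices from I.
             Replace each zone (Z, l) by (Z^(l-2), l-2).
             Then add the recorded sets as new zones.
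  else:
     ENTER.  Forget the recorded sets.
             For unmarked i in E, let j_i(Z) be the least j >= 1
             such that c_i is not contained in Z^(j).
             Choose an unmarked i in E minimizing the sum, over all
             zones (Z, l), of omega(l - 1 - j_i(Z)).
             Give each zone (Z, l) the level l - 1 - j_i(Z).
             A <- A ∩ c_i;  I <- {i' in I : i' <= i}.

return A and the only index of I.
```

Figure 1: The search for a nearly pure region.

Three ingredients are borrowed. The bound on halos is the usual weak-type maximal inequality. Step (c) removes popular sets until the remaining cells are well spread, in the spirit of [Alweiss *et al.*, 2021]. The quadratic factor in (2) is a classical way to make a tail stable under convolution [Chover *et al.*, 1973].

Theorem 1 yields rectangles by the pigeonhole principle.

**Theorem 2** *There is an absolute constant $K'$ for which the following holds. Take an equality list of length $s\geq2$, distributions $w$ on $\mathcal U$ and $w'$ on $\mathcal V$, and $0<\epsilon\le1/2$. Then there are sets $A\subseteq\mathcal U$, $B\subseteq\mathcal V$ and an index $i$ such that*

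$$w(A)\geq(s/\epsilon)^{-K'\log^3s},\qquad w'(B)\geq(s/\epsilon)^{-K'\log^4s},$$

*and $w(\iota(\cdot,v)\neq i\mid A)\le\epsilon$ for every $v\in B$.*

(proof in appendix).

## 4 Discussion

### 4.1 Pure and nearly pure rectangles

The earlier bounds for lists of single hyperplanes find a large rectangle on which the list is exactly constant. Theorem 2 has no such version with $\epsilon=0$: even a disjunction of equality tests may have only exponentially small constant rectangles [Impagliazzo and Williams, 2010].

The menu of Theorem 1 must also depend on $w$. If one menu worked for all distributions, then by the minimax theorem every class-labeled list would be a linear separator over that menu. The sign rank of an equality list would then be quasi-polynomial in its length, contradicting [Chattopadhyay and Mande, 2018].

Theorem 2 also has a Fourier consequence. [Akavia *et al.*, 2014] conjectured that every polynomial-size, constant-depth circuit over parities has a Fourier coefficient of inverse quasi-polynomial magnitude. We obtain this for decision lists of conjunctions of parities.

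**Corollary 1** *Let $g:\mathbb F_2^n\to\{-1,+1\}$ be a decision list of length $s\geq2$ whose tests are memberships in affine subspaces. Then some Fourier coefficient of $g$ has magnitude at least $2^{-O(\log^5s)}$.*

(proof in appendix).

### 4.2 Lower bounds for Oblique Decision Trees

**Theorem 3** *There is a constant $c>0$ such that the following holds for all large $n$. Let $H$ be either*

- *an exact list with at most $2^{cn^{1/5}}$ leaves, or*
- *a $(T_1,T_2)$-tree with $T_1\log T_2\le c\,n^{1/5}/\log n$.*

*Then, for $\theta=2^{-cn^{1/5}}$,*

$$\nu_\theta(H,\mathrm{IP})>2^{-n^{4/5}}.$$

*In particular, every decision list of exact threshold functions that computes $\mathrm{IP}$ has length $2^{\Omega(n^{1/5})}$.*

(proof in appendix). The theorem extends to the two further composites mentioned in the introduction.

- **Votes of trees.** Any Boolean function of $T_3$ class-labeled $(T_1,T_2)$-trees is a $(T_1,T_2^{T_3})$-tree. Hence a linear separator over these trees, with arbitrary coefficients, needs $T_1T_3\log T_2=\Omega(n^{1/5}/\log n)$ to compute $\mathrm{IP}$.
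- **Splits decided by lists.** Take a tree of depth $q$ whose splits are class-labeled exact lists with at most $M$ leaves. Replace each test of the root list by its intersections with the tests carrying the subtree that it selects. By induction, the tree is carried by an equality list of length at most $M^q$. The proof of Theorem 3 uses only the length of a carrying list, so computing $\mathrm{IP}$ needs $q\log M=\Omega(n^{1/5})$.

### 4.3 A limit of recursive boosting

No oblique stump has a noticeable edge on $\mathrm{IP}$, so one might hope that the weak learning assumption removes the obstacle. The target $\mathrm{MX}$ shows that it does not. We have

$$(-1)^{u_i+v_i}=\mathrm{sign}(u_i+v_i-\tfrac32)+\mathrm{sign}(\tfrac12-u_i-v_i)+1.$$

So $\mathrm{MX}$ is the sign of a vote of $3n$ oblique stumps, with margin at least $\gamma=1/(3n)$ everywhere. Under every distribution, one of these stumps $h$ therefore satisfies $\mathbb E[\mathrm{MX}\cdot h]\geq\gamma$. This is the weak learning assumption of [Henry *et al.*, 2007].

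**Theorem 4** *There is a constant $c>0$ such that the following holds for all large odd $n$. Let $H$ be class-labeled and be either*

- *an exact list with at most $2^{cn^{1/10}}$ leaves, or*
- *a $(T_1,T_2)$-tree with $T_1\log T_2\le c\,n^{1/10}/\log n$.*

*Then the risk of $H$ on $\mathrm{MX}$ exceeds $2^{-n^{2/5}}$.*

(proof in appendix). Thus every class-labeled tree that is consistent with these data satisfies

$$T_1\log T_2=\Omega\big(\gamma^{-1/10}/\log(1/\gamma)\big). \tag{3}$$

On these data, (1) gives consistency with $T_1\log T_2=O(\gamma^{-3})$. So the product $T_1\log T_2$ is the right measure of resources, up to a polynomial. The bound (3) holds for every algorithm, including one that reuses hypotheses or introduces hyperplanes that the weak learner never returned.

In circuit terms, Theorem 4 shows that polynomial-size decision lists of exact thresholds cannot simulate polynomial-size depth-two majority circuits. They therefore form a strict subclass of polynomial-size depth-two threshold circuits.

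## 5 Conclusion

Short lists of equality tests need not have small sign rank or large constant rectangles, but they always have large nearly constant rectangles. This gives exponential lower bounds for lists of linear equations, and for the composite oblique trees that recursive boosting produces.

Three questions remain open. We do not know whether the exponent $1/5$ in Theorem 3 can be raised to $1$. Our bounds rule out very small risk, and we do not prove them for constant risk. Finally, we prove no lower bound for general depth-two threshold circuits, where arbitrarily large coefficients may cancel.

## 6 Appendix

**Proof of Lemma 1.** An oblique stump compares a real number $\alpha(\boldsymbol u)$ with a real number $\beta(\boldsymbol v)$. Together these take at most $2^{n+1}$ values. Replacing values by their ranks, we may assume that both are $(n+1)$-bit integers.

The two integers are either equal, or first differ at one of $n+1$ positions, in one of two directions. Each of these $2n+3$ cases is an equality test. Indeed, "they first differ at position $p$, where $\alpha$ has bit $\sigma$" reads

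$$(\alpha_{<p},\ \alpha_p,\ 1-\sigma)=(\beta_{<p},\ \sigma,\ \beta_p).$$

Hence:

> (∗) For every oblique stump, the domain is partitioned into $2n+3$ equality tests, on each of which the stump is constant.

Intersecting such partitions shows that each side of a split is a union of at most $M=(2n+3)^{T_1}$ equality tests.

We show by induction that a tree with $t$ leaves is carried by a list of length at most $tM^{\log t}$. For $t=1$, use the test that always holds. Otherwise, let the two subtrees of the root have $t_1\le t_2$ leaves. For each of the at most $M$ tests making up the side of the first subtree, write down the list of that subtree with every test intersected with this one. Then append the list of the second subtree. The result carries the tree. Since $t_1\le t/2$, its length is at most

$$M\,t_1M^{\log t-1}+t_2M^{\log t}=tM^{\log t}.\qquad\square$$

**Proof of Lemma 2.** The weights of the cells sum to at most $k$. In every final group except possibly one, they sum to more than $L^{-d^2}/2$. So there are at most $2kL^{d^2}+1\le3kL^{d^2}$ blocks.

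Each point lies in at most $k$ blocks. Since $L\geq k+1$,

$$P(N(Z,a))\le P(Z)+L^a\sum_BP(Z\cap B)\le(1+kL^a)P(Z)\le L^{a+1}P(Z).$$

Taking $a=\ell-1-j$ gives item 1. A heavy cell is a block, so item 2 follows from the definition of the halo. $\square$

**Proof of Theorem 1.** We first record two properties of the cost.

**Lemma 3** *For all integers $\ell\geq1$:*

$$\omega(\ell+1)\le\omega(\ell)\le e^{3/d}\,\omega(\ell+1), \tag{4}$$

$$\sum_{j=1}^{\ell-1}\omega(j)\,\omega(\ell-j)\le8d\,\omega(\ell). \tag{5}$$

For (4), the ratio $\omega(\ell)/\omega(\ell+1)$ lies between $1$ and $e^{1/d}(1+1/d)^2\le e^{3/d}$. For (5), the larger of $j$ and $\ell-j$ is at least $\ell/2$. If $j'$ is the smaller one, this gives

$$\omega(j)\,\omega(\ell-j)\le4\,\omega(\ell)\,(1+j'/d)^{-2}.$$

Each value of $j'$ occurs at most twice, and $\sum_{j'\geq1}(1+j'/d)^{-2}\le d$. This proves the lemma.

Now run Figure 1 on any covering sequence $c_1,\dots,c_s$. A *round* is one pass through the main loop.

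*Step 1: invariants.* We claim that $w(A)>0$ throughout, and that the following hold at the start and after every CUT, RETIRE and ENTER.

- (I1) Every point of $A$ that lies in no zone has its exit in $I$.
- (I2) Every zone $(Z,\ell)$ has $1\le\ell\le d^2$ and $P(Z)\le L^{-\ell}$.
- (I3) The number of zones plus $|I|$ is at most $s$.

They hold at the start.

CUT removes weight at most $s/L\le1/2$, by (I2) and (I3). So probabilities grow by a factor of at most $2\le L$, and lowering the levels by one restores (I2). The discarded zones no longer meet $A$, so (I1) is kept, as is (I3). All levels are now at least 3, so the sets $Z^{(\ell-2)}$ used in MARK are defined.

RETIRE keeps (I2), by item 1 of Lemma 2 and the bound on blocks of light cells. Every old zone, and every cell with a marked index, is contained in a new zone. Since each point lies in the cell of its exit, (I1) is kept. Each recorded set marked at least one new index, so (I3) is kept.

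In ENTER, let $i\in E$ be unmarked. By (a), $c_i$ is heavy. By (b), $j_i(Z)$ is defined and at most $\ell-2$, for every zone $(Z,\ell)$. So the new levels are at least 1, and item 2 of Lemma 2 gives (I2). Every point of $c_i$ has exit at most $i$, which gives (I1). Finally, (I3) is immediate.

*Step 2: weight and purity.* RETIRE deletes at least $m/4$ indices and keeps the largest one. ENTER keeps the index $i$, and at most $\lceil m/2\rceil\le3m/4$ indices in all. So the search stops after at most $d$ rounds, with $|I|=1$.

Each round multiplies $w(A)$ by at least $L^{-d^2}/2$. The final region therefore satisfies

$$w(A)\geq(2L^{d^2})^{-d}=L^{-O(d^3)}.$$

At the end, the zones have total $P$-weight at most $s/L\le\epsilon$. By (I1), all other points of $A$ exit at the returned index.

Let $\mathcal Q$ be the family of regions returned, over all covering sequences of $s$ cells. Items 2 and 3 of the theorem are proved. It remains to bound $|\mathcal Q|$.

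*Step 3: few zones are cut.* We follow the total cost of the zones. By (4), CUT multiplies the cost of each surviving zone by at most $e^{3/d}$.

RETIRE multiplies the cost of each old zone by at most $e^{6/d}$. The blocks recorded in (a) cost at most $s\,\omega(d^2)\le se^{-d}\le1$ in total. A set recorded in (c) with level $j$ marks at least $m\,\omega(j)/(96d)$ new indices, and at most $m$ indices are marked in the round. So these sets cost at most $96d$ in total.

For ENTER, draw $i$ uniformly among the unmarked indices of $E$. There are more than $m/4$ of them. Fix a zone $(Z,\ell)$ and write $j_i=j_i(Z)$. If $j_i>j\geq1$, then $c_i\subseteq Z^{(j)}$. Since loop (c) has ended,

$$\Pr[j_i>j]\le\frac{\omega(j)}{24d}\qquad(1\le j\le\ell-2).$$

By (4), $\omega(r)-\omega(r+1)\le(3/d)\,\omega(r)$ for all $r\geq1$. Summing by parts and then using (5), we get

$$\begin{aligned}
\mathbb E\,\omega(\ell-1-j_i)
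&=\omega(\ell-2)+\sum_{j=1}^{\ell-3}\Pr[j_i>j]\,\big(\omega(\ell-2-j)-\omega(\ell-1-j)\big)\\
&\le\omega(\ell-2)+\frac1{8d^2}\sum_{j=1}^{\ell-3}\omega(j)\,\omega(\ell-2-j)\\
&\le(1+1/d)\,\omega(\ell-2)\ \le\ e^{7/d}\,\omega(\ell).
\end{aligned}$$

The index chosen in ENTER is at least as good as a random one. So ENTER multiplies the total cost by at most $e^{7/d}$.

Let $\Psi$ be the total cost of the current zones, plus the costs that the zones already cut had when they were cut. Initially $\Psi=0$. By the bounds above, each round replaces $\Psi$ by at most $e^{10/d}\Psi+97d$. Hence $\Psi\le97e^{10}d^2$ at the end.

A zone that is cut has cost at least $\omega(3)\geq e^{-9/d}\geq e^{-3}$. Therefore only $O(d^2)$ zones are cut in the whole search.

*Step 4: counting the regions.* Let $P_t$ be the distribution after the CUT of round $t$. It determines the blocks and the halo maps $N(\cdot,a)$ of that round, without reference to the list.

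Trace a zone back through the halos that produced it. It starts as a block of some round. In each later round, at most one map $N(\cdot,a)$ with $1\le a\le d^2$ is applied to it. Define its *name* to consist of:

- the starting round;
- the number of the starting block;
- for each later round, the value of $a$, or $0$ if no map was applied.

By Lemma 2, the number of possible names is at most

$$d\cdot3kL^{d^2}\cdot(d^2+1)^d=L^{O(d^2)}.$$

The *transcript* of the search gives, for each round, the names of the zones that are cut, followed by either the word RETIRE or the number of the block entered. By Step 3, it contains $O(d^2)$ names. So there are at most $L^{O(d^4)}$ transcripts.

The transcript determines the returned region, by induction on the rounds. Suppose that $P_1,\dots,P_{t-1}$ and the region at the start of round $t$ are known. The zones cut in round $t$ were formed in earlier rounds, so their names determine them as sets. This gives the region after CUT, hence $P_t$ and its blocks. The last entry for the round then gives the region at its end.

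Thus $|\mathcal Q|\le L^{O(d^4)}$. Since $d=O(\log s)$, item 1 follows. $\square$

**Proof of Theorem 2.** Write $E_i=\{a_i(u)=b_i(v)\}$. Let $\mathcal C$ consist of all the fibers of $a_1,\dots,a_s$, together with the empty set. This family is $s$-sparse, so Theorem 1 applies with $L=2s^2/\epsilon\le(s/\epsilon)^2$.

For each $v$, the cells $a_i^{-1}(b_i(v))$ cover $\mathcal U$, and their exit function is $\iota(\cdot,v)$. Theorem 1 assigns to $v$ one of at most $s|\mathcal Q|$ pairs $(A,i)$. Some pair is assigned to a set $B$ with $w'(B)\geq1/(s|\mathcal Q|)$. So $K'=2K+1$ suffices. $\square$

**Proof of Corollary 1.** The condition $M(\boldsymbol u+\boldsymbol v)=\boldsymbol b$ is the equality test $M\boldsymbol u=M\boldsymbol v+\boldsymbol b$. So $g(\boldsymbol u+\boldsymbol v)$ is determined by the exit of an equality list of length $s$.

Apply Theorem 2 with uniform distributions and $\epsilon=1/4$. Let $A$ and $B$ have densities $\alpha$ and $\beta$. By the Cauchy–Schwarz inequality and Parseval's identity,

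$$\frac{\alpha\beta}2\le\big|\mathbb E[g(\boldsymbol u+\boldsymbol v)1_A(\boldsymbol u)1_B(\boldsymbol v)]\big|=\Big|\sum_S\hat g(S)\widehat{1_A}(S)\widehat{1_B}(S)\Big|\le\sqrt{\alpha\beta}\,\max_S|\hat g(S)|.$$

Since $\alpha\beta\geq2^{-O(\log^5s)}$, the claim follows. $\square$

**Proof of Theorem 3.** Choose $c>0$ with $32K'c^4\le1/2$ and $64K'c^5\le1/4$, and let $n$ be large. In both cases (by Lemma 1 in the second), $H$ is carried by an equality list of length $s\geq2$ with $\log s\le2cn^{1/5}$.

Suppose that $\nu_\theta(H,\mathrm{IP})\le\eta=2^{-n^{4/5}}$. For at least half of the $\boldsymbol v$, the margin error over a uniform $\boldsymbol u$ is at most $2\eta$. Let $w'$ be uniform on these $\boldsymbol v$, let $w$ be uniform on $\{0,1\}^n$, and let $\epsilon=\theta/8$. Then $\log(s/\epsilon)\le4cn^{1/5}$. Theorem 2 gives an index $i$ and a rectangle $R=A\times B$, with $B$ in the support of $w'$, such that

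$$w(A)\geq2^{-n^{4/5}/2},\qquad w'(B)\geq2^{-n/4}.$$

In particular, $|R|\geq2^{3n/2}$ and $2\eta/w(A)\le\epsilon$.

Let $g$ be the vote at the leaf determined by the exit $i$. On all but an $\epsilon$ fraction of $R$, we have $H=g$. On all but an $\epsilon$ fraction of $R$, we have $\mathrm{IP}\cdot H\geq\theta$. Since $|g|\le1$,

$$\mathbb E_R[\mathrm{IP}\cdot g]\geq(1-2\epsilon)\theta-2\epsilon\geq\theta/2.$$

Hence some oblique stump $h$ in the vote $g$ has $\mathbb E_R[\mathrm{IP}\cdot h]\geq\theta/2$.

The matrix of $\mathrm{IP}$ has spectral norm $2^{n/2}$. So its sum over any rectangle $A'\times B'$ has magnitude at most $\sqrt{2^n|A'||B'|}$ (Lindsey's lemma). An equality test meets $R$ in a union of rectangles $A_j\times B_j$, where the $A_j$ are pairwise disjoint and so are the $B_j$. By the Cauchy–Schwarz inequality, the sum of $\mathrm{IP}$ over this union has magnitude at most $\sqrt{2^n|R|}$. Applying (∗) to $h$ gives

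$$\theta/2\le(2n+3)\sqrt{2^n/|R|}\le(2n+3)\,2^{-n/4},$$

which is false for large $n$. $\square$

**Proof of Theorem 4.** We need to know that $\mathrm{MX}$ is not nearly constant on any large rectangle.

**Lemma 4** *There is a constant $c_0>0$ for which the following holds. Let $1\le r\le c_0\sqrt n$, and let $A,B\subseteq\{0,1\}^n$ have density at least $e^{-r}$. Then $\mathrm{MX}$ takes each of its two values on at least a $1/72$ fraction of $R=A\times B$.*

We use the hypercontractive inequality [O'Donnell, 2014, Theorem 9.21]: if $p$ has degree at most $j$ on the cube and $q\geq2$, then $\|p\|_q\le(q-1)^{j/2}\|p\|_2$.

Let $\chi_S$ be the parity on $S$. Put $a_S=\mathbb E_A[\chi_S]$ and $p=\sum_{|S|=j}a_S\chi_S$. Hölder's inequality with $q=r+1$ gives

$$\|p\|_2^2=\mathbb E_A[p]\le e^{r/q}\|p\|_q\le e\,r^{j/2}\|p\|_2.$$

So $\sum_{|S|=j}a_S^2\le e^2r^j$, and the same holds for $B$. By the Cauchy–Schwarz inequality,

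$$\sum_{|S|=j}\big|\mathbb E_R[\chi_S(\boldsymbol u+\boldsymbol v)]\big|\le e^2r^j. \tag{10}$$

Let $Y=n^{-1/2}\sum_i(-1)^{u_i+v_i}$. For $1\le j\le t\le4$ and $|S|=j$, the coefficient of $\chi_S(\boldsymbol u+\boldsymbol v)$ in $Y^t$ is $O(n^{-j/2})$. Indeed, only $O(n^{(t-j)/2})$ tuples of $t$ indices have $S$ as their set of indices of odd multiplicity.

By (10), the first four moments of $Y$ on $R$ are therefore within $O(c_0)$ of their values under the uniform distribution. For $c_0$ small enough,

$$|\mathbb E_RY|\le0.05,\qquad0.9\le\mathbb E_RY^2\le2,\qquad\mathbb E_RY^4\le4.$$

Hölder's inequality gives $\mathbb E_R|Y|\geq(\mathbb E_RY^2)^{3/2}(\mathbb E_RY^4)^{-1/2}\geq0.42$. So the positive and negative parts of $Y$ each have mean at least $1/6$. By the Cauchy–Schwarz inequality, each is nonzero with probability at least $(1/6)^2/2=1/72$. This proves the lemma.

Now let $H$ be as in the theorem, with risk at most $\eta=2^{-n^{2/5}}$. It is carried by an equality list of length $s\geq2$ with $\log s\le2cn^{1/10}$. Apply Theorem 2 as in the previous proof, but with $\epsilon=1/200$. For $c$ small enough and $n$ large, we obtain a rectangle $A\times B$ such that:

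- both sides have density at least $e^{-c_0\sqrt n}$;
- $w(A)\geq2^{-n^{2/5}/2}$, so that $2\eta/w(A)\le\epsilon$.

Then $H$ is constant on all but an $\epsilon$ fraction of the rectangle, and agrees with $\mathrm{MX}$ on all but an $\epsilon$ fraction of it. So $\mathrm{MX}$ is constant on all but a $1/100$ fraction of the rectangle, which contradicts Lemma 4. $\square$
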